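# Nearly Tight Communication Bounds for Approximating MAP in Bayesian Networks of Bounded Treewidth and Cardinality

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much information must be propagated through a tree decomposition to approximate the (partial) maximum a posteriori (MAP) problem. For networks of treewidth $w$ with at most $z$ states per variable, de Campos gave an approximation scheme that passes sets of vectors between bags, and asked how these sets could be made smaller. We consider all algorithms in which each bag starts with its own tables and evidence and exchanges bits with its neighbors. Fix $z\ge2$, $w\ge1$ and an approximation ratio greater than one, and let $d=z^w$. For decompositions with $n$ bags in which adjacent bags are distinct, and parameters of polynomial length, the worst-case number of bits that must cross the busiest edge is $n^{(d-1)/(d+1)}$, up to polylogarithmic factors. The lower bound is unconditional, and it allows randomization, unlimited interaction and unlimited local computation. For $w=1$ it holds on Hidden Markov Model structures with position-dependent tables, where binary variables already give the exponent $1/3$. The upper bound is attained by a deterministic algorithm with two passes. Both bounds concern communication rather than running time.

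## 1. Introduction

A Bayesian network (BN) specifies a joint distribution by a directed acyclic graph and one conditional probability table per variable. The MAP problem asks for the most probable configuration of some queried variables, given evidence, with the remaining variables summed out. It is NP-hard in polytrees [2] and in trees with three states per variable [3]; see [4] for a survey and [5] for the hardness of approximation under large treewidth. Nevertheless, de Campos [1] showed that it has a *Fully Polynomial Time Approximation Scheme* when the treewidth $w$ and the cardinality $z$ are bounded. Where belief updating sends one vector along each edge of a tree decomposition, his scheme sends a reduced Pareto set, whose size is bounded by a polynomial of degree of order $z^{w+1}$. The paper closes by asking for smaller exponents and better ways of selecting the vectors. Later algorithms cap the size of the sets [6] or iterate small messages [7].

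We determine how far any such improvement can go. Let $d=z^w$ and $\gamma=(d-1)/(d+1)$, and consider decompositions with $n$ bags, no two adjacent ones being equal. For a ratio $e^\lambda$ with $n^{-2/(d-1)}\le\lambda\le n$, and parameters of polynomial length, the optimal worst-case traffic on an edge is

$$(n/\lambda)^{\gamma}\ \text{bits, up to polylogarithmic factors.}$$

This holds for every fixed $z\ge2$ and $w\ge1$. The lower bound counts all iterations together, and applies to every pruning rule and every encoding of the messages. As $d$ grows, it approaches the cost of sending the whole network. It cannot be proved by examining one cut: for a constant ratio, logarithmically many bits suffice on any single edge if the other edges are free. We know of no earlier lower bound of this kind for MAP.

Several ingredients come from earlier work. We amplify a gap by repetition, as in [1, 2], and use the variational form of MAP [7]. The passage from many weak instances to one instance with a tiny advantage follows the plan of Assadi and Vishvajeet [11], here carried out with tools from [12, 13, 14]. The upper bound adapts convex approximation and the merge-and-reduce technique [8, 9]. A similar balance between summary size and accumulated error is known for deterministic streaming algorithms for the longest increasing subsequence [10]. The main new construction is a hidden chain with $d$ states that tests membership in an arbitrary subset of $N$ points, has size $O(N\log N)$, and penalizes non-members by $\Omega(N^{-2/(d-1)})$.

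## 2. Background

Throughout, $z\ge 2$ and $w\ge1$ are fixed, $d=z^w$ and $\gamma=(d-1)/(d+1)$. Hidden constants depend only on $z$ and $w$. We always assume

$$n^{-2/(d-1)}\le\lambda\le n,\tag{1}$$

which is the range where $1\le(n/\lambda)^\gamma\le n$. Given queried variables $\mathbf X$ and evidence $\mathbf e$ with $p(\mathbf e)>0$, we write $p^*=\max_{\mathbf x}p(\mathbf x,\mathbf e)$.

**Definition 1** *A $(z,w)$-structure consists of the graph of a BN with at most $z$ states per variable, the sets of queried and observed variables, and a rooted tree decomposition of the moral graph. Bags have at most $w+1$ variables, and adjacent bags are distinct. Each variable is assigned to a bag that contains it and its parents.*

Adjacent bags thus share at most $w$ variables, which have at most $d$ joint states.

**Definition 2** *In a* propagation scheme *for a structure, every bag is a processor with unlimited computing power. It knows the structure, a shared random string, and the tables and observed states of the variables assigned to it. At the start, and whenever it receives a bit, it may send bits to its neighbors. Bits arrive in order but with arbitrary delays. The* load *is the largest total number of bits that cross one edge in any execution.*

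**Definition 3** *A scheme* estimates *MAP with ratio $e^\lambda$ if the root outputs a number in $[e^{-\lambda}p^*,p^*]$. It* solves *MAP with ratio $e^\lambda$ if each queried variable is given a state by the topmost bag containing it, and the resulting $\mathbf x$ satisfies $p(\mathbf x,\mathbf e)\ge e^{-\lambda}p^*$. On every input, with probability at least $2/3$ over the random string, all executions must be correct.*

Suppose the parameters are ratios of $b$-bit integers. Every positive number arising in ordinary propagation has a logarithm of absolute value $O(nb)$. After rounding down to an integer power of $e^{\tau}$, where $\tau=\lambda/(4n)$, it takes $O(\log(nb))$ bits. Hence $p(\mathbf x,\mathbf e)$ can be evaluated within $e^\lambda$, for a given $\mathbf x$, with load $O(\log(nb))$. In particular, solving MAP with ratio $e^\lambda$ and load $S$ implies estimating it with ratio $e^{2\lambda}$ and load $O(S+\log(nb))$.

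## 3. Complexity results

**Theorem 4** *For all sufficiently large $n$ and every $\lambda$ satisfying (1), there is a $(z,w)$-structure with at most $n$ bags, arranged in a path, on which every scheme that estimates or solves MAP with ratio $e^\lambda$ has load at least*

$$\left\lfloor (n/\lambda)^\gamma/(\log_2 n)^{10d}\right\rfloor .$$

*This holds even if all parameters have $O(\log n)$ bits. For $w=1$, the graph is a Hidden Markov Model structure with binary leaves, each of which is queried or observed.*

The construction has three levels:

- A *stage* moves probability between two hidden states in a prescribed way.
- A *filter*, made of stages, admits only a prescribed set of posterior distributions.
- A *block*, made of filters, evaluates a formula of set intersection problems.

We first work with unnormalized factors. A *chain* has hidden variables $H_0,\dots,H_L$ with states $1,\dots,d$. Consecutive variables are joined by *links*, which are non-negative matrices $T_j$. A hidden variable may carry *leaves*, which are binary queried variables with factors $e^{\theta^x(h)}$, $x\in\{0,1\}$. The *size* of a chain is its number of links and leaves. Let $Z(\mathbf x)$ be the product of all factors, summed over the hidden variables. The *value* of the chain is $\max_{\mathbf x}\ln Z(\mathbf x)$.

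Denote entropy by $\mathcal H$ and mutual information by $I$, and put

$$J_T(\mu,\nu)=\max_\pi\{\mathbb E_\pi\ln T-I(\pi)\},$$

where $\pi$ ranges over the joint distributions with marginals $\mu$ and $\nu$. A *trajectory* is a sequence $\mu^0,\dots,\mu^L$ of distributions on the hidden states. The value is the maximum over trajectories of

$$\sum_{j=0}^L\mathcal H(\mu^j)+\sum_{j=1}^LJ_{T_j}(\mu^{j-1},\mu^j)+\sum_{j=0}^L\ \sum_{\text{leaves of }H_j}\max_x\langle\theta^x,\mu^j\rangle.\tag{2}$$

Indeed, $\ln Z(\mathbf x)$ is the maximum, over joint distributions of the hidden variables, of the expected log-weight plus the entropy. For given consecutive pair marginals $\pi_j$, the largest entropy is that of the Markov chain, $\sum_j\mathcal H(\mu^j)-\sum_j I(\pi_j)$. Exchanging the maximizations gives (2).

The *score* of a trajectory is (2) minus $\frac12\mathcal H(\mu^0)+\frac12\mathcal H(\mu^L)$. Scores add when chains are concatenated by identifying end variables and keeping all leaves.

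**Lemma 5** *Let $s,y$ be linear functions of a distribution $\mu$ with $0\le y\le s$. Let $\phi$ be continuous on $[0,1]$ and differentiable inside, with $\phi(x)-\kappa x^2/2$ convex for some $\kappa>0$. For every finite non-empty $A\subset(0,1)$, there are $|A|$ leaves on one hidden variable whose contribution to (2) is at most*

$$s\left[\phi(y/s)-\tfrac\kappa2\operatorname{dist}(y/s,A)^2\right],$$

*with equality if $y/s\in A$. The contribution is zero if $s=0$.*

**Proof** Let $\ell_1,\ell_2,\dots$ be the tangents to $\phi$ at the points of $A$, in increasing order. The tangent at $a$ is at most $\phi(x)-\frac\kappa2(x-a)^2$. Consecutive tangents cross in increasing order, so $\max_i\ell_i=\ell_1+\sum_i\max(0,\ell_{i+1}-\ell_i)$. Each $s\,\ell_i(y/s)$ is linear in $\mu$, so each term is realized by one leaf. □

The *pair* $i$ consists of the states $i$ and $i+1$. Its *mass* is $s=\mu_i+\mu_{i+1}$ and its *share* is $\mu_{i+1}/s$. A set is *$\sigma$-separated* if distinct elements differ by at least $\sigma$.

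**Lemma 6** *Fix a pair and $0<\sigma\le1/34$. Let $a\mapsto a'$ be an increasing bijection between non-empty $\sigma$-separated sets $A,A'\subset[1/34,2/3]$. There is a chain of size $O(|A|\log(1/\sigma))$, called a stage, with the following properties.*

1. *All scores are non-positive. A trajectory of finite score preserves the mass $s$ of the pair and all other coordinates.*
2. *From any distribution with share $a\in A$, some trajectory of score zero leads to share $a'$.*
3. *Suppose $s>0$ and the score is at least $-s\epsilon^2/48$, where $0<\epsilon<\sigma/4$. Then, for some $a\in A$, the initial and final shares are within $\epsilon$ of $a$ and $a'$, respectively.*

**Proof** Extend the bijection to a piecewise linear map $f$ of $[0,1]$ that fixes 0 and 1. Suppose first that its slopes lie in $[1/2,2]$.

Take one link $T$ that is the identity outside the pair. Its four entries on the pair equal 1, except that $T(i+1,i+1)=e^{1/10}$. A finite score forces the end distributions $\mu,\nu$ to agree outside the pair. Let $\alpha,\beta$ be their shares and $h$ the binary entropy function. The grouping rule for entropy gives

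$$J_T(\mu,\nu)+\tfrac12\mathcal H(\mu)+\tfrac12\mathcal H(\nu)=s\left[\Psi(\alpha,\beta)+\tfrac12h(\alpha)+\tfrac12h(\beta)\right],$$

where $\Psi$ is defined in Lemma 13 of the appendix. Take the functions $g_1,g_2$ of that lemma. Their derivatives are 1-Lipschitz and $-h''/2\ge2$. We may therefore apply Lemma 5 with $\kappa=1$: to $-h/2-g_1$ and $A$ on the first variable, and to $-h/2-g_2$ and $A'$ on the second. The resulting score is at most

$$-\frac s{48}\left[(\beta-f(\alpha))^2+\operatorname{dist}(\alpha,A)^2+\operatorname{dist}(\beta,A')^2\right],$$

and it is zero when $\alpha\in A$ and $\beta=f(\alpha)$. This proves properties 1 and 2.

Under the hypothesis of property 3, $\alpha$ is within $\epsilon$ of some $a\in A$, so $\beta$ is within $3\epsilon$ of $a'$. It is also within $\epsilon$ of some element of $A'$, which must be $a'$ because $4\epsilon<\sigma$.

For a general bijection, let $k=\lceil\log_2(1/\sigma)\rceil$ and pass through the sets $\{(1-r)a+ra':a\in A\}$ for

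$$r=0,\ 2^{-k},\ \dots,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-k},\ 1.$$

Every gap in these sets, including those to 0 and 1, has the form $(1-r)g+rg'$ with $g,g'\in[\sigma,1]$. It is at least $\sigma$ and changes by a factor of at most two per step. Concatenate the chains for these steps. Their scores are non-positive, so a lower bound on the total applies to each step, and the three properties follow. □

For an integer $M\ge2$, let $\Lambda=\{4\cdot2^{j/M}:0\le j<M\}\subset[4,8)$. The *grid* $\mathcal G$ consists of the $M^{d-1}$ distributions whose ratios $R_i=\mu_i/\mu_{i+1}$ all belong to $\Lambda$. Their coordinates are at least $8^{-d}$, and distinct grid points are $\Omega(1/M)$ apart. Distances between distributions are taken in the maximum norm.

**Lemma 7** *There are constants $c_0,C_0>0$ such that, for every $F\subseteq\mathcal G$, there is a chain of size $O(M^{d-1}\log M)$, called a filter, with the following properties.*

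1. *Its links and the positions of its leaves do not depend on $F$, and all scores are non-positive.*
2. *For every $u\in F$, some trajectory of score zero begins and ends at $u$.*
3. *Let $0<\delta\le c_0/M^2$. If a trajectory has score at least $-\delta$ and begins with all coordinates at least $8^{-d}/2$, then it begins and ends within $C_0\sqrt\delta$ of the same point of $F$.*

**Proof** Put $\Lambda^+=\frac12\Lambda\cup\Lambda\cup2\Lambda$. A ratio $R$ corresponds to the share $1/(1+R)$. The shares corresponding to $\Lambda^+$ lie in $[1/17,1/3]$ and are $2\sigma$-separated for $\sigma=1/(100M)$.

The filter is a concatenation of *rows*, one for each $(r_1,\dots,r_{d-2})\in\Lambda^{d-2}$. For $d=2$ there is a single row. A row consists of the following stages.

- *Anchors.* For $i=1,\dots,d-1$, a stage on pair $i$ is the identity on the shares of $\Lambda$.
- *Openings.* For $i=1,\dots,d-2$, a stage on pair $i$ is defined on the shares of $\Lambda^+$. It fixes $1/(1+r_i)$, halves every smaller share and doubles every larger one.
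- *Test.* A stage on pair $d-1$ is the identity on the shares of $\Lambda^+$, except that we omit each $r\in\Lambda$ for which the grid point with ratios $(r_1,\dots,r_{d-2},r)$ is outside $F$.
- *Closings.* The inverses of the openings are applied in reverse order.

All these maps satisfy the hypotheses of Lemma 6. Only the leaves of the test depend on $F$, and we pad them with leaves having $\theta^0=\theta^1=0$. A row has size $O(M\log M)$. This gives the size bound and property 1.

Follow a grid point $u$ through the maps of a row, disregarding the test, and call the resulting points its *ideal positions*. Opening $i$ multiplies coordinate $i+1$ by $\frac12$, 1 or 2, so the ratio of the next pair lies in $\Lambda^+$. That ratio lies in $\Lambda$ exactly when the multiplier is 1. By induction, the multiplier of opening $i$ is 1 exactly when the first $i$ ratios of $u$ are $r_1,\dots,r_i$. Hence the test rejects $u$ exactly when $u\notin F$ and its first $d-2$ ratios are those of the row. The closings restore $u$, which proves property 2. All ideal positions have coordinates at least $8^{-d}/4$.

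For property 3, put $\epsilon=(48\cdot8^{d+1}\delta)^{1/2}$. By the choice of $c_0$, this is as small a multiple of $1/M$ as we wish. Every stage has score at least $-\delta$, so Lemma 6(3) applies whenever the mass of its pair is at least $8^{-d-1}$.

Suppose a row is entered with all coordinates at least $8^{-d}/2$. Each anchor moves the current point by at most $2\epsilon$, and certifies that one share is within $\epsilon$ of a share of $\Lambda$. Away from the boundary of the simplex, shares and coordinates are Lipschitz functions of each other. So the points before and after the anchors are within $C_1\epsilon$ of a grid point $u$, where $C_1$ depends only on $d$.

Now suppose a later stage of the row is entered within $O(\epsilon)$ of the ideal position of $u$. The ideal share and the domain of the stage lie in a common $\sigma$-separated set. The element $a$ supplied by Lemma 6(3) is therefore the ideal share, and the stage is left within $O(\epsilon)$ of the next ideal position. There are fewer than $2d$ such stages. Consequently $u$ passes the test, and the row is left within $C_2\epsilon$ of $u$, where $C_2$ depends only on $d$.

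The next row is then entered with coordinates at least $8^{-d}/2$. Its grid point is within $(C_1+C_2)\epsilon$ of $u$, and so equals $u$. Thus errors do not accumulate between rows. The same point passes all tests, and hence belongs to $F$. □

Let $t=4W^3$, and divide $t$ pairs of sets $(A_j,B_j)$ into $W$ groups of $4W^2$ pairs. Call the tuple *positive* if there is a group in which every pair intersects, and *negative* otherwise.

**Lemma 8** *Let $W$ be a sufficiently large integer, let $m\ge1$ be an integer, and put $N=m^{d-1}$. There is $\eta=\Theta(W^{-8}m^{-2})$ such that every tuple of $t$ pairs of subsets of $\{1,\dots,N\}$ has a chain, called a block, of size $O(W^{3d}N\log(Wm))$ with the following properties. Its value is at least $-\eta$ if the tuple is positive, and at most $-3\eta$ otherwise. Each set affects only the leaf factors of one filter of its own.*

**Proof** Let $M=W^3m$. For $a=0,\dots,W-1$, the *track* $\mathcal G_a$ consists of the grid points all of whose ratios are $4\cdot2^{k/M}$ with $aW^2m\le k<aW^2m+m$. A track has $N$ points. Since

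$$\mu_d=(1+R_{d-1}+R_{d-2}R_{d-1}+\dots+R_1\cdots R_{d-1})^{-1},$$

each derivative $\partial\mu_d/\partial\ln R_i$ lies between two negative constants when the ratios are in $[4,8]$. So $\mu_d$ varies by $O(W^{-3})$ within a track, and differs by $\Omega(1/W)$ between tracks.

Regard the sets of group $a$ as subsets of $\mathcal G_a$. For a pair $(A_j,B_j)$ of that group, let $O_a$ be the union of the other tracks. *Round* $j$ is the filter for $A_j\cup O_a$ followed by the filter for $B_j\cup O_a$.

Put $\rho=c_1/M^2$, where $c_1\le c_0$ is a small positive constant. Join consecutive rounds by a *weak link* $T$, all of whose entries equal 1 except $T(d,d)=e^{2\rho}$. Pinsker's inequality gives $I(\pi)\ge2(\pi_{dd}-\mu_d\nu_d)^2$. Together with the independent coupling, this yields

$$2\rho\mu_d\nu_d\le J_T(\mu,\nu)\le2\rho\mu_d\nu_d+\rho^2/2.$$

Let $U$ be the set of all coordinates of grid points. At both ends of each round, and for each state $i$, attach the leaves of Lemma 5 with $s=1$, $y=\mu_i$, $A=U$ and $\phi(x)=\frac12x\ln x$. If $i=d$ and the end meets a weak link, use $\frac12x\ln x-\rho x^2$ instead. In both cases we can take $\kappa=1/4$. These leaves cancel the half entropies that the scores omit, and (2) becomes

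$$\sum(\text{filter scores})-\sum(\text{end penalties})-\rho\sum_{\text{weak links}}(\mu_d-\nu_d)^2+\xi,\tag{3}$$

where $0\le\xi\le t\rho^2/2=O(\rho/W^3)$. An end penalty vanishes on $\mathcal G$ and is always at least $\frac18\sum_i\operatorname{dist}(\mu_i,U)^2$.

If the tuple is positive, some track contains, for each round, a point admitted by both its filters. Using these points, (3) is at least $-t\rho\cdot O(W^{-6})=-O(\rho/W^3)$.

Suppose the tuple is negative, and take a trajectory for which (3) is at least $-\rho/2$. As $\xi\le\rho/2$, every filter score is at least $-\rho$ and every end penalty is at most $\rho$. Each round therefore begins with all coordinates at least $8^{-d}/2$. Apply Lemma 7 to its two filters in turn. For small $c_1$ the two grid points obtained coincide, so the round begins and ends within $C_0\sqrt\rho$ of a point admitted by both filters.

Because the tuple is negative, these points cannot all lie in one track. Some weak link thus has $|\mu_d-\nu_d|\ge\Omega(1/W)-2C_0\sqrt\rho=\Omega(1/W)$, and (3) is at most $-\Omega(\rho/W^2)+O(\rho/W^3)$. For large $W$, the lemma follows with $\eta$ a small constant multiple of $\rho/W^2$. □

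Next we show that a block is hard to evaluate even with a tiny advantage. In a *blackboard protocol*, players write bits that everybody sees, and the bits already written determine who writes next.

**Lemma 9** *There is a constant $c>0$ such that, for every integer $s$ with $1\le s\le cN/t^2$, there are distributions on positive and on negative tuples with the following property. Let $2t$ players, one for each set, run a deterministic blackboard protocol in which the two players of each pair write at most $s$ bits in total. Then the two distributions of the transcript are within total variation distance $2^{1-W}$.*

**Proof** Minsky and Papert [13] proved that no polynomial of degree less than $W$ sign-represents an AND of $W$ ORs, each of $4W^2$ distinct Boolean variables. By negation, the same holds for the OR of ANDs. Put $\chi_K(y)=\prod_{j\in K}(-1)^{y_j}$. The convex hulls of the vectors $(\chi_K(y))_{|K|<W}$ over the true and over the false inputs cannot be strictly separated, so they intersect. Hence there are distributions on true and on false inputs that give equal means to every $\chi_K$ with $|K|<W$. This use of duality appears in [14].

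Take $\mathcal D_0,\mathcal D_1$ from Lemma 14 with $\epsilon=1/(2t)$. Draw $y$ from one of the two distributions above, and then draw the pairs independently, pair $j$ from $\mathcal D_{y_j}$.

The inputs that produce a transcript $\Pi$ form a product $\prod_j\mathcal R_j(\Pi)$ of rectangles. With $\omega^\pm=(\mathcal D_0\pm\mathcal D_1)/2$,

$$\Pr(\Pi\mid y)=\sum_K\chi_K(y)\prod_{j\in K}\omega^-(\mathcal R_j(\Pi))\prod_{j\notin K}\omega^+(\mathcal R_j(\Pi)).\tag{4}$$

We bound each term by Shaltiel's argument for fair decision trees [12]. Fix $K$, and let $\omega_j$ be $\omega^-$ for $j\in K$ and $\omega^+$ otherwise. Let $V_j(\mathcal R,k)$ be the maximum of $\sum_{\mathcal R'}|\omega_j(\mathcal R')|$ over the partitions of a rectangle $\mathcal R$ produced by two-party protocols with at most $k$ bits.

Consider a node of the protocol tree with current rectangles $\mathcal R_j$ and remaining budgets $k_j$. We claim that the sum of $\prod_j|\omega_j(\mathcal R_j(\Pi))|$ over the transcripts below it is at most $\prod_jV_j(\mathcal R_j,k_j)$. This is clear at a terminal node. At any other node, the next bit splits one $\mathcal R_j$ into $\mathcal R'$ and $\mathcal R''$, and

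$$V_j(\mathcal R',k_j-1)+V_j(\mathcal R'',k_j-1)\le V_j(\mathcal R_j,k_j).$$

The claim follows by induction. At the root, the factors are at most $\epsilon$ for $j\in K$ and equal to 1 otherwise.

The terms of (4) with $|K|<W$ cancel between the two distributions. The total variation distance is therefore at most

$$\sum_{|K|\ge W}\epsilon^{|K|}\le\sum_{k\ge W}(t\epsilon)^k=2^{1-W}.\qquad\square$$

**Proof of Theorem 4** We may assume that $B=(n/\lambda)^\gamma/(\log_2n)^{10d}$ is at least 1. Set

$$W=\lceil\log_2n\rceil+3,\qquad m=\lfloor W^{-10}(n/\lambda)^{1/(d+1)}\rfloor,\qquad q=\lceil2\lambda/\eta\rceil.$$

For large $n$, the assumption $B\ge1$ gives $m\ge1$. Join $q$ blocks by all-ones links, so that their values add. By (1), the total size is

$$O(W^{3d+1}m^{d-1}+\lambda W^{3d+9}m^{d+1})=o(n).$$

The value is at least $-q\eta$ if all tuples are positive, and at most $-3q\eta$ if all are negative.

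*The network.* Represent a hidden state by a vector of $w$ variables with $z$ states each. Number the states by a Gray code, so that states $i$ and $i+1$ differ in one variable. The initial vector consists of uniform roots.

A leaf becomes a queried child of the current vector, with $p(x|h)\propto e^{\theta^x(h)}$. A link becomes a transition $p(h'|h)\propto T(h,h')$. In either case, the normalizing sum $\zeta(h)$ is restored by an observed binary child of the vector $h$, with likelihood $\zeta(h)/\Gamma$. All tangents used above have bounded coefficients, so one constant $\Gamma$ exceeds $2\zeta(h)$ everywhere. Thus $p(\mathbf x,\mathbf e)$ equals $Z(\mathbf x)$ times a number that does not depend on the sets.

A link inside a stage changes one variable, so it needs one new variable, whose parents are the current vector. A weak or all-ones link depends on $h$ only through whether $h=d$. We record this fact in a binary variable, and then draw the $w$ new variables in turn, given that bit and the earlier new ones. The graph therefore has a path decomposition with $o(n)$ distinct bags of at most $w+1$ variables, which follows the order of the chain. For $w=1$ the extra bit is unnecessary, and copying hidden variables by identity transitions gives one leaf per hidden variable.

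All non-zero parameters are bounded below by a constant. Round each conditional distribution to multiples of $n^{-4}$, keeping its zeros. This changes $\ln p^*$ by $O(n^{-3})$, which is $o(\eta)$ because $m\le nW^{-10}$. The two cases remain more than $q\eta\ge2\lambda$ apart. By the observation after Definition 3, a scheme of load $S$ as in the theorem gives a scheme of load $S'=O(S+\log n)$ that distinguishes them.

*The protocol.* Cut the path into $2tq$ stretches, each containing one filter, and give each stretch to a player. A player's tables depend on one set only. The players first take one turn each. After that, the oldest undelivered bit between stretches is delivered, and its recipient takes a turn.

In a turn, the player simulates its stretch until no bit is in transit inside it. It then writes the outgoing bits, their directions and an end marker. It has at most $2S'+1$ turns and $2S'$ outgoing bits. At the end, the owner of the root writes the answer. This is a blackboard protocol in which each pair of players writes at most $s=O(S+\log n)$ bits.

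Suppose that $s\le cN/t^2$. Draw the $q$ tuples independently from the distributions of Lemma 9, and switch them from negative to positive one at a time. For each switch, fix the random string and the other tuples. The bits written for the other blocks are then determined by the blackboard, so Lemma 9 applies. Over all switches, the acceptance probability changes by at most $q2^{1-W}\le1/4$, since $q\le n$. Correctness requires a change of at least $1/3$, a contradiction.

Hence $S+\log n=\Omega(m^{d-1}/W^6)=\Omega(B\log^4n)$, and $S\ge B$ for large $n$. □

## 4. A new propagation scheme for MAP

The scheme in this section matches Theorem 4 up to polylogarithmic factors. It starts from a form of the classical bound on convex approximation [8, 9], for which we include a short proof.

**Lemma 10** *For every finite non-empty $P\subset\mathbb R_{\ge0}^d$ and integer $k\ge1$, there is $Q\subseteq P$ with $|Q|\le d(k+1)^{d-1}$ such that, for all $c\in\mathbb R^d_{\ge0}$,*

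$$\max_{v\in Q}\langle c,v\rangle\ge e^{-4d^2/k^2}\max_{u\in P}\langle c,u\rangle.$$

**Proof** Consider the distributions $\mu$ in which all coordinates but one have the form $(a/k)^2$, with $a\in\{0,\dots,k\}$. For each of them, put in $Q$ a vector $v\in P$ that maximizes $\prod_{i:\mu_i>0}v_i^{\mu_i}$.

Given $c$ and $u\in P$ with $\langle c,u\rangle>0$, let $\pi_i=c_iu_i/\langle c,u\rangle$ and choose $l$ with $\pi_l\ge1/d$. Set $\mu_i=(\lfloor k\sqrt{\pi_i}\rfloor/k)^2$ for $i\ne l$, and let $\mu_l$ complete the distribution. Then $0\le\pi_i-\mu_i\le2\sqrt{\pi_i}/k$ for $i\neq l$, and $0\le\mu_l-\pi_l\le2\sqrt{d-1}/k$. Hence

$$\mathrm{KL}(\mu\|\pi)\le\sum_{i:\pi_i>0}\frac{(\mu_i-\pi_i)^2}{\pi_i}\le\frac{4(d-1)+4d(d-1)}{k^2}\le\frac{4d^2}{k^2}.$$

For the vector $v$ chosen for $\mu$, the weighted inequality of arithmetic and geometric means gives

$$\langle c,v\rangle\ge\prod_{i:\mu_i>0}\Big(\frac{c_iv_i}{\mu_i}\Big)^{\mu_i}\ge\prod_{i:\mu_i>0}\Big(\frac{c_iu_i}{\mu_i}\Big)^{\mu_i}=\langle c,u\rangle e^{-\mathrm{KL}(\mu\|\pi)}.\qquad\square$$

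Applying the lemma at a single edge requires only constantly many vectors for a constant ratio, as stated in the introduction. Applying it at every edge requires $k$ of order $\sqrt{n/\lambda}$, and thus order $(n/\lambda)^{(d-1)/2}$ vectors. We do better by forwarding tables unprocessed, and pruning only when the message has grown too long.

**Theorem 11** *Let $n\ge2$ and let $\lambda$ satisfy (1). Every $(z,w)$-structure with at most $n$ bags has a deterministic scheme that estimates and solves MAP with ratio $e^\lambda$, using one upward and one downward pass. If the parameters are ratios of $b$-bit integers, its load is $O((n/\lambda)^\gamma\log(nb))$.*

**Proof** Put $k=\lceil(8dn/\lambda)^{1/(d+1)}\rceil$, $K=d(k+1)^{d-1}$ and $\tau=\lambda/(4n)$. Rounding always means rounding positive numbers down to integer powers of $e^\tau$.

Each bag multiplies its tables and evidence indicators into one factor, and rounds it. The *options* of the bag are this factor times the indicator of a configuration of the queried variables for which it is topmost. The task is to choose one option per bag so as to maximize the product of the options, summed over all variables.

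Fix a subtree and a choice of options in it. Summing out the variables not shared with its parent gives a non-negative vector with at most $d$ entries. The objective is the inner product of this vector with a non-negative vector determined by the remaining options.

To *compress* the subtree, apply Lemma 10 to all its vectors and round those selected. Then replace the subtree by one node that has these vectors as options, repeating one if needed to obtain exactly $K$. The optimum decreases by a factor of at most $e^{4d^2/k^2+\tau}$. Every choice in the new problem corresponds to a choice in the old one whose value is at least as large.

Give weight 1 to an original bag and weight $K$ to a compressed node. In the upward pass, a non-root bag receives descriptions of the current subtrees of its children and adds its own factor. If the total weight is at most $2K$, it forwards the description. Otherwise it compresses its subtree and forwards the result. Weights depend only on the structure, so the format of every message is known. A message has $O(K)$ numbers, each of $O(\log(nb))$ bits.

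The total weight starts at no more than $n$, and each compression lowers it by more than $K$. There are thus at most $n/K$ compressions, and the logarithm of the total loss is at most

$$\frac nK\cdot\frac{4d^2}{k^2}+2n\tau\le\frac{4dn}{k^{d+1}}+\frac\lambda2\le\lambda.$$

The root solves the remaining problem exactly and outputs its value. In the downward pass, each edge carries the options chosen for the nodes described in its upward message. A bag that performed a compression expands the chosen vector into the options that produced it. The resulting $\mathbf x$ has $p(\mathbf x,\mathbf e)$ at least the value output. Finally, $K=O((n/\lambda)^\gamma)$. □

**Corollary 12** *Fix $z\ge2$ and $w\ge1$, and assume (1). For $(z,w)$-structures with at most $n$ bags and parameters of polynomial length, the optimal worst-case load for estimating or solving MAP with ratio $e^\lambda$ is*

$$(n/\lambda)^{(z^w-1)/(z^w+1)}$$

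*up to factors polylogarithmic in $n$, for both deterministic and randomized schemes.*

**Proof** Combine Theorems 4 and 11. □

## 5. Final remarks

The results give the limit for reducing the messages of [1]. Up to polylogarithmic factors, neither randomization nor repeated passes improve on Theorem 11. A scheme with polylogarithmic load, which suffices for belief updating, can only guarantee a ratio of $\exp(n/\operatorname{polylog}n)$ for MAP, even on binary Hidden Markov Model structures.

Theorem 4 also bounds the memory of algorithms that read such a model sequentially. An algorithm with $r$ passes and $S$ bits of memory yields a scheme of load $O(rS)$. With $z$ hidden states and constantly many passes, estimating $p^*$ within a constant factor therefore requires $n^{(z-1)/(z+1)}/\operatorname{polylog}n$ bits, even with randomization.

The bounds are worst-case statements about a given decomposition, and they do not determine the best running time. The hard networks use tables that vary along the chain. It remains open whether the same exponent is necessary when the transition and emission tables are shared by all positions.

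## Appendix A. Auxiliary results used in the proofs

**Lemma 13** *Let $\Psi(\alpha,\beta)$ be the maximum of $\pi_{11}/10-I(\pi)$ over the joint distributions $\pi$ of two bits with means $\alpha,\beta$. Let $f$ be an increasing piecewise linear bijection of $[0,1]$ with slopes in $[1/2,2]$. There are functions $g_1,g_2$ on $[0,1]$, with 1-Lipschitz derivatives, such that*

$$\Psi(\alpha,\beta)-g_1(\alpha)-g_2(\beta)\le-(\beta-f(\alpha))^2/48,$$

*with equality if $\beta=f(\alpha)$. These functions and their derivatives are bounded by an absolute constant.*

**Proof** By continuity it suffices to work in the open square. The function $-\Psi-h(\alpha)-h(\beta)$ is the convex conjugate of

$$(\theta_1,\theta_2)\mapsto\ln\sum_{i,j\in\{0,1\}}e^{\theta_1i+\theta_2j+ij/10}.$$

Its Hessian is therefore the inverse of the covariance matrix of the optimal $\pi$, and this $\pi$ satisfies $\pi_{11}\pi_{00}=e^{1/10}\pi_{10}\pi_{01}$.

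The product of the marginals at $(i,j)$ equals $\sum_{i',j'}\pi_{ij'}\pi_{i'j}$, so it is within a factor $e^{1/10}$ of $\pi_{ij}$. Put $v=\alpha(1-\alpha)$ and $v'=\beta(1-\beta)$. The covariance is then $(e^{1/10}-1)\pi_{10}\pi_{01}=rvv'$, where $1/12\le r\le0.13$. Inverting the covariance matrix gives

$$\Psi_{\alpha\beta}=\frac r{1-r^2vv'}\in\left[\frac1{12},\frac17\right],\qquad|\Psi_{\alpha\alpha}|=\frac{r^2v'}{1-r^2vv'}\le\frac1{100},$$

and likewise $|\Psi_{\beta\beta}|\le1/100$.

Define $g_1(\alpha)=\int_{1/2}^\alpha\Psi_\alpha(x,f(x))\,dx$ and $g_2(f(x))=\Psi(x,f(x))-g_1(x)$. These are the usual potentials of a monotone transport map. We have $g_2'(y)=\Psi_\beta(f^{-1}(y),y)$, so both derivatives have Lipschitz constant at most $1/100+2/7<1$. The bounded Hessian also gives the claimed uniform bounds. Finally,

$$\Psi(\alpha,\beta)-g_1(\alpha)-g_2(\beta)=-\int_{f^{-1}(\beta)}^\alpha\int_\beta^{f(x)}\Psi_{\alpha\beta}(x,y)\,dy\,dx.$$

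The two integrals have the same orientation. Since $f'\le2$, the region of integration has area at least $(f(\alpha)-\beta)^2/4$, and the integrand is at least $1/12$. □

**Lemma 14** *There is a constant $c'>0$ with the following property. For $0<\epsilon<1$ and an integer $1\le s\le c'\epsilon^2N$, there are distributions $\mathcal D_0$ on disjoint pairs and $\mathcal D_1$ on intersecting pairs of subsets of $\{1,\dots,N\}$, under which the transcripts of any deterministic two-party protocol with at most $s$ bits are within total variation distance $\epsilon$.*

**Proof** Deciding disjointness with shared randomness and error $1/3$ takes $\Omega(N)$ bits [15, 16]. Taking the majority of $O(\epsilon^{-2})$ repetitions shows that, for small $c'$, no randomized $s$-bit protocol succeeds with probability $1/2+\epsilon/4$ on every input. By the minimax theorem, there is a distribution on which every deterministic $s$-bit protocol succeeds with probability at most $1/2+\epsilon/4$.

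The constant protocols show that each answer has probability within $\epsilon/4$ of $1/2$. Let $\mathcal D_0,\mathcal D_1$ be the conditional distributions given the answer. Under their uniform mixture, the success probability is at most $1/2+\epsilon/2$. The best guess from a transcript succeeds with probability one half plus half the total variation distance, which proves the claim. □

## References

[1] C. P. de Campos. New results for the MAP problem in Bayesian networks. arXiv:1007.3884, 2010. Conference version in *IJCAI*, 2011.

[2] J. D. Park and A. Darwiche. Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research* 21, 2004.

[3] C. P. de Campos. NP-hardness of MAP in ternary tree Bayesian networks. Technical Report IDSIA-06-13, 2013.

[4] C. P. de Campos. Almost no news on the complexity of MAP in Bayesian networks. In *Probabilistic Graphical Models*, PMLR 138, 2020.

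[5] J. Kwisthout. Tree-width and the computational complexity of MAP approximations in Bayesian networks. *Journal of Artificial Intelligence Research* 53, 2015.

[6] D. D. Mauá and C. P. de Campos. Anytime marginal maximum a posteriori inference. In *ICML*, 2012.

[7] Q. Liu and A. Ihler. Variational algorithms for marginal MAP. *Journal of Machine Learning Research* 14, 2013.

[8] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10, 1974.

[9] P. K. Agarwal, S. Har-Peled and K. R. Varadarajan. Approximating extent measures of points. *Journal of the ACM* 51, 2004.

[10] A. Gál and P. Gopalan. Lower bounds on streaming algorithms for approximating the length of the longest increasing subsequence. *SIAM Journal on Computing* 39, 2010.

[11] S. Assadi and Vishvajeet N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. In *STOC*, 2021. Revised version: arXiv:2104.04908.

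[12] R. Shaltiel. Towards proving strong direct product theorems. *Computational Complexity* 12, 2003.

[13] M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

[14] A. A. Sherstov. Separating AC⁰ from depth-2 majority circuits. *SIAM Journal on Computing* 38, 2009.

[15] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics* 5, 1992.

[16] A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106, 1992.
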